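\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Nondegenerate fully coupled forward-backward stochastic systems whose
algebraic equation has several roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. When the diffusion coefficient $\sigma$ of a
forward-backward stochastic differential equation depends on $Z$, both the
four step scheme and the maximum principle of Hu, Ji and Xue require an
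algebraic equation of the form $z=p\sigma(t,x,y,z,u)$ to have a unique root. We
allow several roots, with no continuous choice among them. The coefficients are
deterministic and smooth, the forward coefficients are bounded, $\sigma$ is
uniformly elliptic and $Y$ is scalar. If $X$ is multi-dimensional, we also
require that $\sigma$ be independent of $(x,y)$ or that $|z||\sigma_z|\to0$ at
infinity. We prove that a strong solution exists on every time interval as soon
as the algebraic equation always has one simple root, uniformly for bounded
$p$. No smallness or monotonicity is needed, and the word ``simple'' cannot be
dropped. Two simple roots at a single point of the terminal data produce a
continuum of solutions. Minimizing $Y(0)$ over all solutions is equivalent to a
stochastic target problem. If an optimal solution has a classical decoupling
field and follows uniformly simple roots, it satisfies the global maximum
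principle at every simple root. For vector-valued $Y$ we prove short-time
existence under an additional spanning condition.

\section{Introduction}

Peng \cite{Peng90} proved the maximum principle for controlled diffusions with
a nonconvex control domain, and Hu \cite{Hu17} extended it to recursive costs.
Hu, Ji and Xue \cite{HJX} then treated the minimization of $Y(0)$ subject to
the fully coupled forward-backward stochastic differential equation (FBSDE)
\begin{equation}
\left\{
\begin{array}{rl}
dX(t)= & b(t,X(t),Y(t),Z(t),u(t))dt+\sigma(t,X(t),Y(t),Z(t),u(t))dB(t),\\
dY(t)= & -g(t,X(t),Y(t),Z(t),u(t))dt+Z(t)dB(t),\\
X(0)= & x_{0},\quad Y(T)=\phi(X(T)).
\end{array}
\right. \label{state}
\end{equation}
In their principle, replacing the optimal control $\bar u(t)$ by $u$ shifts
$\bar Z(t)$ by a solution $\Delta$ of
\begin{equation}
\Delta=p(t)\big[\sigma(t,\bar X(t),\bar Y(t),\bar Z(t)+\Delta,u)
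-\sigma(t,\bar X(t),\bar Y(t),\bar Z(t),\bar u(t))\big], \label{delta}
\end{equation}
where $p$ is the first-order adjoint process. In \cite{note} they replaced the
weak coupling condition of \cite{HJX} by a list of abstract hypotheses. Two of
these are that (\ref{state}) has exactly one solution for each control and that
(\ref{delta}) has exactly one root.

The same algebraic equation, written as
\begin{equation}
z=p\,\sigma(t,x,y,z,u), \label{alg}
\end{equation}
limits the solvability theory of (\ref{state}). If $\sigma$ is uniformly
elliptic and free of $z$, solutions exist on every time interval, by Ma, Protter
and Yong \cite{MPY} and Delarue \cite{Delarue}. If $\sigma$ depends on $z$, the
four step scheme \cite{MPY,MY} asks for a unique and smooth root of
(\ref{alg}). Monotonicity conditions \cite{HP,PW,LW}, smallness conditions
\cite{PT,FI} and the conditions of \cite{MWZZ} likewise make the root unique for
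the gradients $p$ that occur. Other approaches weaken the notion of solution
\cite{MY,MZZ} or change the formulation \cite{WZ}. To our knowledge, no
earlier theorem gives a strong solution even for
\begin{equation}
dX(t)=(2+\sin Z(t))dB(t),\qquad dY(t)=Z(t)dB(t),\qquad Y(T)=\phi(X(T)),
\label{model}
\end{equation}
with a general smooth $\phi$. Here roots of (\ref{alg}) appear and disappear in
pairs as $p$ varies, and no root is a continuous function of $p$. This raises
three questions. Does (\ref{state}) still have a solution? What does the set of
solutions look like? Which roots enter the maximum principle?

We study these questions for smooth deterministic coefficients, bounded $b$ and
$\sigma$, uniformly elliptic $\sigma$ and scalar $Y$. For multi-dimensional $X$
we add a condition on $\sigma$ that yields a gradient bound (Assumption
\ref{A3}). Our main hypothesis is that, for one control value, (\ref{alg}) has
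\emph{at least one simple root}, uniformly for bounded $p$. The other roots are
unrestricted. Under these assumptions we prove the following.

\begin{enumerate}
\item For every $T$ and $x_0$, equation (\ref{state}) has a solution adapted to
the Brownian filtration, with bounded $Z$ (Theorem \ref{th-exist}). This is the
main result, and it covers (\ref{model}). It is false if the roots are not
required to be simple (Subsection \ref{sub-barlow}).

\item The infimum of $Y(0)$ over all solutions is the value of a stochastic
target problem in the sense of Soner and Touzi \cite{ST}. If $b$ and $\sigma$ do
not depend on $y$, the possible values of $Y(0)$ form an interval (Theorem
\ref{th-target}).

\item Two simple roots at one point of the terminal data give a continuum of
solutions from every initial state (Theorem \ref{th-many}).

\item An optimal solution which has a classical decoupling field, and which
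follows uniformly simple roots, satisfies the inequality of \cite{HJX,note} at
every simple root of (\ref{delta}) (Theorem \ref{th-mp}). The adjoint processes
are here the derivatives of the decoupling field. Neither (\ref{state}) nor
(\ref{delta}) is assumed to be uniquely solvable.
\end{enumerate}

For vector-valued $Y$ we obtain less, namely short-time existence under a
spanning condition (Theorem \ref{th-vector}). The results of \cite{HJX,note}
allow degenerate $\sigma$ and are not contained in ours.

The existence proof starts by averaging the partial differential equation of the
four step scheme over local branches of roots. The averaged equation has a
classical solution $V$. In general $V$ is not a decoupling field, since each
branch pushes $Y$ off its graph. But the pushes have mean zero, so wherever one
branch pushes up, another pushes down. Ellipticity spreads this freedom from a
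single point to all earlier times. The result is an open tube around the graph
of $V$ which closes at the last time at which the branches disagree. A piecewise
constant $Z$ keeps $Y$ inside the tube, and so $Y$ lands exactly on the graph.

Several ingredients are borrowed. Treating $Z$ as a control goes back to Ma and
Yong \cite{MY}; see also \cite{Yong10}. Solving a relaxed problem first and then
recovering exact solutions by oscillation is the strategy of convex integration
\cite{MS}. Our piecewise constant feedback is of the kind used in \cite{KS}, and
tangency conditions for controlled diffusions are classical \cite{BPQR,ST}. The
functions in Lemma \ref{le-bump} are barriers of the type used for the strong
maximum principle \cite{Nirenberg}.

Section 2 contains the assumptions. We prove existence in Section 3, describe
the set of solutions in Section 4 and derive the maximum principle in Section 5.
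Section 6 gives examples. The averaged equation is solved in the appendix.

\section{Preliminaries and problem formulation}

Let $B$ be a $d$-dimensional Brownian motion with augmented natural filtration
$(\mathcal F_t)_{0\le t\le T}$. All processes are progressively measurable for
this filtration. The processes $X,Y,Z$ take values in $\R^n$, $\R^l$,
$\R^{l\times d}$, and controls take values in a nonempty set $U\subset\R^k$.
Equations without control correspond to a one-point set $U$. We write $|\cdot|$
for Euclidean norms and $\|\cdot\|$ for operator norms. The constant $C$ may
vary from line to line.

\subsection{Problem formulation}

The following assumption is in force throughout.

\begin{assumption}\label{A1}
The functions $b,\sigma,g,\phi$ are deterministic and continuous. They are
$C^\infty$ in $(t,x,y,z)$, and each derivative of positive order is bounded,
uniformly in $u$. There are $L,\lambda>0$ such that
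\[
|b|+|\sigma|\le L,\qquad \sigma\sigma^{\intercal}\ge\lambda I,\qquad
|g(t,x,y,z,u)|\le L(1+|y-\phi(x)|+|z|).
\]
\end{assumption}

Let $\tau\le T$ be a stopping time and let $\xi,\eta$ be square integrable and
$\mathcal F_\tau$-measurable. Given a control $u$ and a process $Z$ with
$\mathbb E\int_\tau^T|Z|^2dt<\infty$, the two differential equations in
(\ref{state}) have a unique continuous solution $(X,Y)$ on $[\tau,T]$ with
$X(\tau)=\xi$ and $Y(\tau)=\eta$, and its supremum is square integrable. We call
$(X,Y,Z,u)$ a \emph{trajectory} from $(\tau,\xi,\eta)$. It is a \emph{solution}
if $Y(T)=\phi(X(T))$. Set
\[
\cY(t,x)=\{y\in\R^l:\text{ there is a solution from }(t,x,y)\}.
\]
When $l=1$, a solution of (\ref{state}) is called \emph{optimal} if
$Y(0)=\inf\cY(0,x_0)$. If every control has exactly one solution, this is the
notion of optimality in \cite{HJX,note}.

\subsection{The algebraic equation}

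For $\theta=(t,x,y,p)\in[0,T]\times\R^n\times\R^l\times\R^{l\times n}$, put
\[
F(\theta,z,u)=z-p\,\sigma(t,x,y,z,u).
\]
A \emph{root at} $(\theta,u)$ is a zero of $F(\theta,\cdot,u)$. Roots exist by
Brouwer's theorem, and they satisfy $|z|\le L|p|$. A root is \emph{simple} if
$F_z$ is invertible there, and \emph{$\kappa$-simple} if
$\|F_z^{-1}\|\le\kappa$. For $l=d=1$, simplicity means $1-p\sigma_z\ne0$.

\begin{assumption}\label{A2}
There is $u_0\in U$ with the following property. For each $M$ there is $\kappa$
such that a $\kappa$-simple root at $(\theta,u_0)$ exists whenever $|p|\le M$.
\end{assumption}

\begin{assumption}\label{A3}
One of the following holds:

(a) $n=1$;

(b) $\sigma(t,x,y,z,u_0)$ does not depend on $(x,y)$;

(c) $|z||\sigma_z(t,x,y,z,u_0)|\to0$ as $|z|\to\infty$, uniformly in $(t,x,y)$.
\end{assumption}

\begin{lemma}\label{le-ift}
For all $M,\kappa$ there are $r,C>0$ with the following property. Suppose that
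$|p^\circ|\le M$, $|F(\theta^\circ,z^\circ,u)|\le r$ and
$\|F_z(\theta^\circ,z^\circ,u)^{-1}\|\le\kappa$. Then there is a smooth function
$z(\theta)$ on $\{|\theta-\theta^\circ|<r\}$ such that $z(\theta)$ is a
$2\kappa$-simple root at $(\theta,u)$ and
\[
|z(\theta)-z^\circ|\le C\big(|\theta-\theta^\circ|+|F(\theta^\circ,z^\circ,u)|\big).
\]
Its derivatives of each order have bounds independent of
$(\theta^\circ,z^\circ,u)$.
\end{lemma}

\begin{proof}
On $\{|p|\le M+1\}$ the derivatives of $F$ of positive order are bounded. Choose
$\rho\le1$ so that $F_z$ varies by at most $1/(2\kappa)$ from its value at
$(\theta^\circ,z^\circ)$ when $|\theta-\theta^\circ|,|z-z^\circ|\le\rho$. The map
$z\mapsto z-F_z(\theta^\circ,z^\circ,u)^{-1}F(\theta,z,u)$ has Lipschitz constant
$1/2$ on $\{|z-z^\circ|\le\rho\}$. It moves $z^\circ$ by at most
$\kappa(|F(\theta^\circ,z^\circ,u)|+C|\theta-\theta^\circ|)$, which is at most
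$\rho/2$ for small $r$. Let $z(\theta)$ be its fixed point. Smoothness and the
derivative bounds follow by implicit differentiation.
\end{proof}

For an $l$-tuple $A$ of symmetric $n\times n$ matrices, let
\[
G(\theta,A,z,u)=\tfrac12\tr(\sigma\sigma^{\intercal}A)+p\,b+g\in\R^l,
\]
where the coefficients are evaluated at $(t,x,y,z,u)$ and the trace is taken
componentwise. For bounded $p$ and $A$, the function $G$ is Lipschitz in
$(\theta,A,z)$, uniformly in $u$. Let $\cC$ be the set of
$\psi\in C^{1,2}([0,T]\times\R^n;\R^l)$ such that $\psi-\phi$, $\psi_t$, $\psi_x$
and $\psi_{xx}$ are bounded. For $\psi\in\cC$, write
\[
\theta_\psi(t,x)=(t,x,\psi(t,x),\psi_x(t,x)),\qquad
h_\psi(t,x,z,u)=\psi_t+G(\theta_\psi,\psi_{xx},z,u).
\]

Put $E=[0,T]\times\R^n\times\R^l$ and $\Pi(t)=(t,X(t),Y(t))$. The \emph{drift}
and \emph{diffusion} of a function $\Phi$ at $\pi\in E$ under $(z,u)$ are the
coefficients of $dt$ and $dB$ in It\^o's formula for $\Phi(\Pi(t))$, evaluated at
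$\Pi(t)=\pi$ and $(Z(t),u(t))=(z,u)$. For $N=y-\psi(t,x)$ with $\psi\in\cC$,
\begin{equation}
\begin{array}{rl}
\text{drift of }N= & -h_\psi(t,x,z,u)+O(|N|),\\
\text{diffusion of }N= & F(\theta_\psi(t,x),z,u)+O(|N|).
\end{array}\label{ito}
\end{equation}
The remainders come from replacing $y$ by $\psi(t,x)$ in the coefficients. They
are uniform in $(t,x,z,u)$.

\section{Existence of solutions}

\subsection{The averaged equation}

A \emph{system of branches} is a countable family $(\alpha_i,z_i)$ of smooth
functions of $\theta$ with the following properties.

\begin{itemize}
\item The $\alpha_i\ge0$ form a locally finite partition of unity with compact
supports.
\item Each $z_i$ is defined near the support of $\alpha_i$, and $z_i(\theta)$ is
a simple root at $(\theta,u_0)$.
\item On each set $\{|p|\le M\}$, the number of supports containing a point is
bounded. On these supports, $\|F_z(\theta,z_i(\theta),u_0)^{-1}\|$ and the
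derivatives of $\alpha_i,z_i$ of each order are bounded uniformly in $i$.
\end{itemize}
For such a system, set
\[
\bar a(\theta)=\sum_i\alpha_i(\theta)\,\sigma\sigma^{\intercal},\qquad
\bar f(\theta)=\sum_i\alpha_i(\theta)\,(p\,b+g),
\]
where the $i$-th terms are evaluated at $(t,x,y,z_i(\theta),u_0)$.

\begin{lemma}\label{le-branch}
Under Assumption \ref{A2} there is a system of branches. If moreover $l=1$,
$n\ge2$ and Assumption \ref{A3} holds, it can be chosen so that $\bar a$ is
Lipschitz in $(x,y)$, uniformly in $(t,p)$.
\end{lemma}

\begin{proof}
Take a smooth partition of unity $(\beta_j(p))_{j\ge0}$ with $\beta_j$ supported
in $\{j-1\le|p|\le j+1\}$. Let $r_j$ be the radius in Lemma \ref{le-ift} for
$M=j+1$ and the corresponding $\kappa$ of Assumption \ref{A2}. Multiply $\beta_j$
by a partition of unity in $\theta$ formed by lattice translates of one smooth
function whose support has diameter less than $r_j$. The nonzero products are
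the $\alpha_i$. In the support of each, choose a point and a $\kappa$-simple root
there, and extend the root by Lemma \ref{le-ift}.

In case (b) of Assumption \ref{A3}, carry out this construction in the variables
$(t,p)$ only. The supports are then compact in $(t,p)$, which suffices for
everything below, and $\bar a$ does not depend on $(x,y)$.

In case (c), the map $z\mapsto p\sigma(t,x,y,z,u_0)$ takes values in the shell
$\{\sqrt\lambda|p|\le|z|\le L|p|\}$. On this shell $|p||\sigma_z|\to0$ uniformly
as $|p|\to\infty$. Since $d\ge n\ge2$, any two points $z,z'$ of the shell are
joined inside it by a path of length at most $3|z-z'|$. So for large $|p|$ the
map is a contraction of the shell, and all branches agree with its fixed point
$z(\theta)$. The derivatives of $z(\theta)$ in $(x,y)$ are $O(|p|)$. As
$|p||\sigma_z|$ is bounded on the shell, the derivatives of
$\sigma(t,x,y,z(\theta),u_0)$ in $(x,y)$ are bounded. For bounded $|p|$ the
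Lipschitz bound is part of the definition of a system of branches.
\end{proof}

The \emph{averaged equation} is
\begin{equation}
V_t+\tfrac12\tr\big(\bar a(\theta_V)V_{xx}\big)+\bar f(\theta_V)=0,\qquad
V(T,\cdot)=\phi. \label{avg}
\end{equation}
It is a uniformly parabolic quasilinear equation with smooth coefficients. The
next lemma is proved in the appendix.

\begin{lemma}\label{le-pde}
(i) Let $l=1$ and let Assumptions \ref{A2} and \ref{A3} hold. For the system of
Lemma \ref{le-branch}, equation (\ref{avg}) has a solution $V\in\cC$.

(ii) For any $l$ and any system of branches, (\ref{avg}) has a solution of class
$\cC$ on $[t_0,T]\times\R^n$ for some $t_0<T$.
\end{lemma}

\subsection{Trajectories in an open set}

For a relatively open set $\cO\subset E$ and a trajectory from $(\tau,\xi,\eta)$,
let
\[
\tau_\cO=\inf\{t\ge\tau:\Pi(t)\notin\cO\}\wedge T.
\]

\begin{lemma}\label{le-patch}
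Let $\cO=\bigcup_{j\ge1}O_j$ with $O_j$ relatively open. Let $u_j\in U$, and let
$\zeta_j:E\to\R^{l\times d}$ be continuous, Lipschitz in $(x,y)$, and bounded
uniformly in $j$. From any $(\tau,\xi,\eta)$ there is a trajectory with bounded
$Z$ such that, for each $t\in[\tau,\tau_\cO)$, some $j$ satisfies
\[
\Pi(t)\in O_j,\qquad Z(t)=\zeta_j(\Pi(t)),\qquad u(t)=u_j.
\]
\end{lemma}

\begin{proof}
The function $r(\pi)=1\wedge\sup_j\mathrm{dist}(\pi,E\setminus O_j)$ is
continuous, and it is positive exactly on $\cO$. For $\pi\in\cO$, let $j(\pi)$ be
the first index with $\mathrm{dist}(\pi,E\setminus O_j)>r(\pi)/2$. This is a
Borel function of $\pi$.

Put $\tau_0=\tau$. If $\tau_m<T$ and $\Pi(\tau_m)\in\cO$, use the feedback with
index $j(\Pi(\tau_m))$ until
\[
\tau_{m+1}=\inf\{t\ge\tau_m:|\Pi(t)-\Pi(\tau_m)|=r(\Pi(\tau_m))/2\}\wedge T.
\]
Otherwise put $\tau_{m+1}=\tau_m$. Each step solves a Lipschitz stochastic
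differential equation on each of countably many
$\mathcal F_{\tau_m}$-measurable events. During the step, $\Pi$ stays in the
chosen set $O_j$.

After $\tau_\infty=\lim\tau_m$, take $Z=0$ and a constant control. The resulting
$Z$ is bounded, so $(Z,u)$ defines a trajectory that is continuous on all of
$[\tau,T]$ and agrees with the pieces constructed. On $\{\tau_\infty<T\}$ we have
$r(\Pi(\tau_m))=2|\Pi(\tau_{m+1})-\Pi(\tau_m)|\to0$, and hence
$\Pi(\tau_\infty)\notin\cO$. Therefore $\tau_\cO\le\tau_\infty$.
\end{proof}

\begin{lemma}\label{le-lyap}
Let $\Phi\in C^{1,2}(\cO;\R)$ and $K>0$. Suppose that at each point of $\cO$
there is $(z,u)$ with $|z|\le K$ under which the drift of $\Phi$ and the norm of
its diffusion are less than $K$. Then from any $(\tau,\xi,\eta)$ there is a
trajectory with bounded $Z$ along which $\Phi(\Pi(t))$ is a.s. bounded above on
$[\tau,\tau_\cO)$.
\end{lemma}

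\begin{proof}
A pair $(z,u)$ that works at a point works in a neighbourhood of it. Countably
many of these neighbourhoods cover $\cO$. Apply Lemma \ref{le-patch} with
constant feedbacks. On $[\tau,\tau_\cO)$, It\^o's formula bounds $\Phi(\Pi(t))$
by $\Phi(\Pi(\tau))+KT$ plus a stochastic integral with bounded integrand.
\end{proof}

\subsection{A tube around the averaged solution}

For a scalar function $w$ and $K>0$, define
\[
\mathcal M_Kw=w_t+\inf_{\lambda I\le a\le L^2I}\tfrac12\tr(aw_{xx})
-K(|w|+|w_x|).
\]
This operator is positively homogeneous and superadditive. For a continuous
function $\gamma\ge0$ on $[0,T]\times\R^n$, let
\[
t^*(\gamma)=\sup\{t:\gamma(t,x)>0\text{ for some }x\},\qquad\sup\emptyset=0.
\]

\begin{lemma}\label{le-bump}
(i) Let $\gamma\ge0$ be continuous and let $K,\delta>0$. There is $w\in C^{1,2}$
such that $|w|,|w_t|,|w_x|,|w_{xx}|\le\delta$ and
\[
w>0\ \text{ for }t<t^*(\gamma),\qquad w=0\ \text{ for }t\ge t^*(\gamma),\qquad
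\mathcal M_Kw\ge-\gamma.
\]

(ii) Along any trajectory from $(0,x_0,y)$, for every $t_1\in(0,T]$, the variable
$X(t_1)$ lies in any given open ball with positive probability.
\end{lemma}

\begin{proof}
Let $c:[0,T]\to\R^n$ be smooth, let $\rho>0$, and put
\[
R=(\rho^2-|x-c(t)|^2)^+,\qquad w^\circ=e^{\mu t}R^3.
\]
Then $w^\circ_{xx}=e^{\mu t}[24R(x-c)(x-c)^{\intercal}-6R^2I]$. Hence, with $C$
independent of $\mu$,
\begin{equation}
\mathcal M_Kw^\circ\ge e^{\mu t}R\big[(\mu-K)R^2-CR+12\lambda(\rho^2-R)\big]\ge0
\label{sub}
\end{equation}
when $\mu$ is large.

(i) If $t^*(\gamma)=0$, take $w=0$. Otherwise fix $(t',x')$ with
$t'<t^*(\gamma)$. There is a cylinder
$Q=[t_1,t_1+\rho]\times\{|x-x_1|\le\rho\}$ with $t_1>t'$ on which $\gamma>0$.
Choose $c$ with $c(t')=x'$ and $c(t)=x_1$ for $t\ge t_1$. Multiply $w^\circ$ by a
smooth nonnegative function of $t$ equal to $1$ for $t\le t_1$ and to $0$ for
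$t\ge t_1+\rho$. The product $\tilde w$ is positive at $(t',x')$ and vanishes for
$t\ge t^*(\gamma)$. Also, $\mathcal M_K\tilde w$ is bounded on $Q$ and
nonnegative outside $Q$. So a small multiple of $\tilde w$ satisfies the bounds
by $\delta$ and the differential inequality.

Choose a sequence $w^1,w^2,\dots$ of such functions whose positivity sets cover
$[0,t^*(\gamma))\times\R^n$. By superadditivity, $w=\sum_m2^{-m}w^m$ has all the
required properties.

(ii) Let the ball have centre $x_1$ and radius $\rho$. Take $K=L$, $c(0)=x_0$ and
$c(t_1)=x_1$. By (\ref{sub}), $w^\circ(t,X(t))$ is a submartingale with positive
initial value. Thus $\mathbb E[w^\circ(t_1,X(t_1))]>0$.
\end{proof}

\begin{lemma}\label{le-pert}
Let $\psi\in\cC$ and $\kappa>0$. There are $K,\delta>0$ with the following
property. Let $w\in C^{1,2}$ satisfy $|w|,|w_t|,|w_x|,|w_{xx}|\le\delta$, let
$e\in\R^l$ with $|e|\le1$, and let $z$ be a $\kappa$-simple root at
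$(\theta_\psi(t,x),u)$. Then there is a root $z'$ at
$(\theta_{\psi+ew}(t,x),u)$ such that
\[
\langle e,h_{\psi+ew}(t,x,z',u)\rangle\ge
\langle e,h_\psi(t,x,z,u)\rangle+|e|^2\mathcal M_Kw(t,x).
\]
\end{lemma}

\begin{proof}
We have $|\theta_{\psi+ew}-\theta_\psi|\le|e|(|w|+|w_x|)$. For small $\delta$,
Lemma \ref{le-ift} gives a root $z'$ with $|z'-z|\le C|e|(|w|+|w_x|)$. With
$a=\sigma\sigma^{\intercal}(t,x,\psi+ew,z',u)$,
\begin{align*}
h_{\psi+ew}(t,x,z',u)-h_\psi(t,x,z,u)
={}&e\big[w_t+\tfrac12\tr(aw_{xx})\big]\\
&+G(\theta_{\psi+ew},\psi_{xx},z',u)-G(\theta_\psi,\psi_{xx},z,u).
\end{align*}
The last line has norm at most $K|e|(|w|+|w_x|)$ for a suitable $K$. Take the
scalar product with $e$.
\end{proof}

Now let $V\in\cC$ solve (\ref{avg}) for some system of branches. Call $i$
\emph{active} at $(t,x)$ if $\alpha_i(\theta_V(t,x))>0$, and in that case put
\[
h_i(t,x)=h_V\big(t,x,z_i(\theta_V(t,x)),u_0\big).
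\]
Since $V_x$ is bounded, the active roots are $\kappa$-simple for a single
$\kappa$. Equation (\ref{avg}) says that
\begin{equation}
\sum_i\alpha_i(\theta_V)h_i=0. \label{mean}
\end{equation}
The disagreement between the branches is measured by the continuous function
\begin{equation}
\gamma(t,x)=\min_{|e|=1}\sum_i\alpha_i(\theta_V)\langle e,h_i\rangle^+ .
\label{gap}
\end{equation}
By (\ref{mean}), the largest of the numbers $\langle e,h_i\rangle$ with $i$ active
is nonnegative. Consequently, for each $(t,x)$ and each $e\in\R^l$,
\begin{equation}
\langle e,h_i(t,x)\rangle\ge|e|\gamma(t,x)\quad\text{for some active }i.
\label{push}
\end{equation}

\begin{lemma}\label{le-tube}
Let $t^*=t^*(\gamma)$. There is a continuous $w$, positive for $t<t^*$, with the
following property. From any $(\tau,\xi,\eta)$ there is a trajectory with
$u\equiv u_0$ and bounded $Z$ such that
\[
Y(t^*)=V(t^*,X(t^*))\quad\text{on }
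\{\tau<t^*,\ |\eta-V(\tau,\xi)|<w(\tau,\xi)\}.
\]
\end{lemma}

\begin{proof}
We may take $U=\{u_0\}$. Let $K,\delta$ be given by Lemma \ref{le-pert} for $V$
and $\kappa$, and let $w$ be given by Lemma \ref{le-bump}. Define
\[
\cO=\{t<t^*,\ |y-V(t,x)|<w(t,x)\},\qquad
D=\frac{y-V(t,x)}{w(t,x)},\qquad\Phi=-\log(1-|D|^2).
\]
Fix $\pi=(t,x,y)\in\cO$. Let $e=D(\pi)$, regarded as a constant vector, and let
$\psi=V+ew$. Choose $i$ as in (\ref{push}). Lemma \ref{le-pert} gives a root $z'$
at $(\theta_\psi(t,x),u_0)$ with
\begin{equation}
\langle e,h_\psi(t,x,z',u_0)\rangle\ge(|e|-|e|^2)\gamma(t,x)\ge0. \label{inward}
\end{equation}
Moreover $|z'|\le L(\sup|V_x|+\delta)$.

On $\cO$ we have $D=e+N/w$ with $N=y-\psi$. At $\pi$ the function $N$ vanishes,
and by (\ref{ito}) so does its diffusion under $(z',u_0)$. By the product rule,
$D$ has zero diffusion and drift $-h_\psi/w$ at $\pi$. So $\Phi$ has zero
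diffusion at $\pi$, and by (\ref{inward}) its drift is
\[
-\frac{2\langle e,h_\psi(t,x,z',u_0)\rangle}{(1-|e|^2)\,w(t,x)}\le0.
\]

Take the trajectory of Lemma \ref{le-lyap} and consider the event
$\{\Pi(\tau)\in\cO\}$. If $\tau_\cO<t^*$, then $w$ is positive at the exit point,
so $|D|\to1$ and $\Phi\to\infty$ as $t\uparrow\tau_\cO$. This has probability
zero. Hence $|Y-V(t,X)|<w(t,X)$ on $[\tau,t^*)$. Let $t\uparrow t^*$ and use
$w(t^*,\cdot)=0$.
\end{proof}

\subsection{Existence theorems}

\begin{theorem}\label{th-exist}
Let $l=1$ and let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. There is
$V\in\cC$ with $V(T,\cdot)=\phi$ such that, for every stopping time $\tau\le T$
and every square integrable $\mathcal F_\tau$-measurable $\xi$, there is a
solution from $(\tau,\xi,V(\tau,\xi))$ with $u\equiv u_0$ and bounded $Z$. In
particular, (\ref{state}) with $u\equiv u_0$ has a strong solution for every
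$x_0$, with no restriction on $T$.
\end{theorem}

\begin{proof}
Take $V$ from Lemma \ref{le-pde}(i). By Lemma \ref{le-tube}, there is a
trajectory from $(\tau,\xi,V(\tau,\xi))$ that lies on the graph of $V$ at time
$\tau\vee t^*$. If $t^*=T$, it is a solution.

Suppose that $t^*<T$. Since $l=1$, (\ref{mean}) and (\ref{gap}) give
\[
\gamma=\tfrac12\sum_i\alpha_i(\theta_V)|h_i|.
\]
By continuity $\gamma=0$ for $t\ge t^*$, so every active $h_i$ vanishes there.
Restart at time $\tau\vee t^*$ and apply Lemma \ref{le-patch} with the control
$u_0$ and
\[
O_{i,m}=\{\alpha_i(\theta_V(t,x))>1/m\},\qquad
\zeta_{i,m}=z_i(\theta_V)\min\{1,m\alpha_i(\theta_V)\}.
\]
The sets $O_{i,m}$ cover $E$. The functions $\zeta_{i,m}$, extended by zero, are
bounded by $L\sup|V_x|$. They are Lipschitz in $x$ because $V_x$ and $V_{xx}$ are
bounded.

Along the resulting trajectory $Z(t)$ is always an active root. By (\ref{ito}),
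the drift and diffusion of $N=Y-V(t,X)$ are bounded by $C|N|$. Since
$N(\tau\vee t^*)=0$, Gronwall's inequality gives $N\equiv0$ afterwards. In
particular $Y(T)=\phi(X(T))$.
\end{proof}

For $l\ge2$, the vanishing of $\gamma$ does not force the $h_i$ to vanish. The
tube argument still applies when $\gamma$ is positive somewhere at time $T$.

\begin{theorem}\label{th-vector}
Let $l\ge1$ and let Assumptions \ref{A1} and \ref{A2} hold. Suppose that for some
$x_1$, with $\theta_1=(T,x_1,\phi(x_1),\phi_x(x_1))$, there are simple roots
$z^0,\dots,z^l$ at $(\theta_1,u_0)$ such that the vectors
$G(\theta_1,\phi_{xx}(x_1),z^j,u_0)$ are affinely independent. Then there is
$t_0<T$ such that, for all $t\in[t_0,T)$ and $x\in\R^n$, solutions with
$u\equiv u_0$ start from $(t,x,y)$ for all $y$ in a nonempty open ball.
\end{theorem}

\begin{proof}
Take a system of branches and a smooth cutoff $0\le\beta\le1$ with small support
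and $\beta(\theta_1)=1$. Multiply the weights by $1-\beta$, and add the branches
through $z^0,\dots,z^l$ with weights $\beta/(l+1)$. Let $V$ be given by Lemma
\ref{le-pde}(ii). At $(T,x_1)$ the active $h_i$ span $\R^l$ and have sum zero.
Hence $\gamma(T,x_1)>0$ and $t^*=T$. Apply Lemma \ref{le-tube} on $[t_0,T]$.
\end{proof}

\section{The set of solutions}

In this section and the next, $l=1$, Assumptions \ref{A1}, \ref{A2} and \ref{A3}
hold, and $V$ is the function constructed in Theorem \ref{th-exist}. A trajectory
is a \emph{supersolution} if $Y(T)\ge\phi(X(T))$ and a \emph{subsolution} if
$Y(T)\le\phi(X(T))$. The substitution $(Y,Z)\mapsto(-Y,-Z)$ preserves the
assumptions and exchanges the two notions.

\begin{theorem}\label{th-target}
(i) A number $y\le V(t,x)$ belongs to $\cY(t,x)$ if and only if there is a
supersolution from $(t,x,y)$. The same holds for $y\ge V(t,x)$ and subsolutions.
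In particular,
\begin{equation}
\inf\cY(t,x)=\inf\{y:\text{ there is a supersolution from }(t,x,y)\}.
\label{target}
\end{equation}

(ii) If $b$ and $\sigma$ do not depend on $y$, then $\cY(t,x)$ is a nonempty
interval.
\end{theorem}

\begin{proof}
(i) Every solution is a supersolution. Conversely, a supersolution from
$y\le V(t,x)$ starts on or below the graph of $V$ and ends on or above it. By
continuity it meets the graph at a stopping time $\tau\le T$. From $\tau$ on,
replace it by the solution of Theorem \ref{th-exist}. Since
$V(t,x)\in\cY(t,x)$, (\ref{target}) follows.

(ii) Let $y\in\cY(t,x)$ and $y<y'\le V(t,x)$. Start from $(t,x,y')$ with the pair
$(Z,u)$ of a solution from $(t,x,y)$. The forward component is unchanged. The
difference of the backward components solves a linear ordinary differential
equation, so it stays positive. We obtain a supersolution, and $y'\in\cY(t,x)$
by (i). The case $V(t,x)\le y'<y$ is symmetric.
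\end{proof}

\begin{lemma}\label{le-lower}
Let $\psi\in\cC$ with $\psi(T,\cdot)=\phi$. Suppose that for some $\kappa$ and all
$(t,x)$,
\begin{equation}
\inf\{h_\psi(t,x,z,u):u\in U,\ z\text{ is a $\kappa$-simple root at }
(\theta_\psi(t,x),u)\}\le0. \label{reg}
\end{equation}
Suppose also that $h_\psi(t_1,x_1,z,u)<0$ for some $(t_1,x_1,u)$ and some simple
root $z$ at $(\theta_\psi(t_1,x_1),u)$. Then for all $t<t_1$ and $x\in\R^n$ there
is $\varepsilon>0$ such that a supersolution starts from $(t,x,y)$ for every
$y>\psi(t,x)-\varepsilon$.
\end{lemma}

\begin{proof}
By Lemma \ref{le-ift}, the root with $h_\psi<0$ persists near $(t_1,x_1)$. After
enlarging $\kappa$, we may therefore bound the infimum in (\ref{reg}) by
$-\gamma_1(t,x)$, where $\gamma_1\ge0$ is continuous and $\gamma_1(t_1,x_1)>0$.
Take $K,\delta$ from Lemma \ref{le-pert}, and take $w$ from Lemma \ref{le-bump}
for $\gamma_1$. Put $\psi'=\psi-w$. Then $\psi'<\psi$ for $t<t_1$ and
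$\psi'(T,\cdot)=\phi$. Lemma \ref{le-pert} with $e=-1$ gives
\[
h_{\psi'}(t,x,z',u)\le h_\psi(t,x,z,u)+\gamma_1(t,x).
\]
So the infimum of $h_{\psi'}$ over $u$ and over the roots at
$(\theta_{\psi'}(t,x),u)$ is nonpositive.

Let $N=y-\psi'(t,x)$, $\cO=\{N>0\}$ and $\Phi=-\log N$. At a point of $\cO$,
choose a control value and a root with $h_{\psi'}\le N$. By (\ref{ito}), the
drift of $N$ is at least $-CN$ and its diffusion has norm at most $CN$. Thus
Lemma \ref{le-lyap} applies. From every point of $\cO$ it gives a trajectory
along which $N$ stays positive up to time $T$, and this is a supersolution.
\end{proof}

\begin{theorem}\label{th-many}
Suppose that there are two distinct simple roots $z^1,z^2$ at
$(\theta_V(t_1,x_1),u_0)$ for some $t_1\in(0,T]$ and $x_1\in\R^n$. Then for every
$x_0$, equation (\ref{state}) with $u\equiv u_0$ has a continuum of solutions. If
$G(\theta_V,V_{xx},z^j,u_0)$ takes different values at $(t_1,x_1)$ for $j=1,2$,
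then the set of their initial values $Y(0)$ contains an interval of positive
length.
\end{theorem}

\begin{proof}
Take $U=\{u_0\}$. Suppose first that $h_V\ne0$ at some simple root at some
positive time, say $h_V<0$. By (\ref{mean}), $V$ satisfies (\ref{reg}). Lemma
\ref{le-lower} and Theorem \ref{th-target}(i) give
$(V(0,x_0)-\varepsilon,V(0,x_0)]\subset\cY(0,x_0)$. The case $h_V>0$ is symmetric.
This proves the second assertion, and also the first one in this case.

Otherwise $h_V=0$ at all simple roots at positive times. Then $t^*=0$, and the
solution of Theorem \ref{th-exist} stays on the graph of $V$. After decreasing
$t_1$ slightly, the two roots extend to distinct branches $z^j(\theta_V(t,x))$ on
$Q=[t_1,t_1+\rho)\times\{|x-x_1|<\rho\}$, where $t_1+\rho\le T$.

Fix $s\in(t_1,t_1+\rho)$ and follow the solution until $t_1$. Let $\tau$ be the
first time from $t_1$ on at which $(t,X(t))\notin Q$. Until $\tau$, use the
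feedback $z^1$ before $s$ and the feedback $z^2$ after $s$. By (\ref{ito}) and
Gronwall's inequality the trajectory stays on the graph, so Theorem
\ref{th-exist} continues it after $\tau$ to a solution. By Lemma
\ref{le-bump}(ii), the event $\{\tau>s\}$ has positive probability for $s$ near
$t_1$. On this event the solutions with parameters $s$ and $s'>s$ have different
$Z$ just after time $s$.
\end{proof}

For $t_1=T$ we have $(V,V_x,V_{xx})=(\phi,\phi_x,\phi_{xx})$, so the hypotheses of
Theorem \ref{th-many} can be read off from the data. The theorem also links the
two uniqueness hypotheses of \cite{note}: in our setting, unique solvability of
the state equation for $u_0$ leaves only one simple root along $V$ at positive
times.

\section{Stochastic maximum principle}

Let $(\bar X,\bar Y,\bar Z,\bar u)$ be a solution of (\ref{state}). The next
assumption concerns this solution only. It plays the role of the bounds on $p$,
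$q$ and $(1-p\sigma_z)^{-1}$ in \cite{note}.

\begin{assumption}\label{A4}
There are $v\in\cC$ and $\kappa>0$ such that $\bar Y(t)=v(t,\bar X(t))$ and
\[
\big\|F_z\big(\theta_v(t,\bar X(t)),\bar Z(t),\bar u(t)\big)^{-1}\big\|\le\kappa,
\quad a.e.,\ a.s.
\]
\end{assumption}

By (\ref{ito}), this implies
\begin{equation}
F\big(\theta_v(t,\bar X(t)),\bar Z(t),\bar u(t)\big)=0,\qquad
h_v(t,\bar X(t),\bar Z(t),\bar u(t))=0,\quad a.e.,\ a.s. \label{along}
\end{equation}
Write $\sigma(t)=\sigma(t,\bar X(t),\bar Y(t),\bar Z(t),\bar u(t))$ and
\[
p(t)=v_x(t,\bar X(t)),\qquad P(t)=v_{xx}(t,\bar X(t)),\qquad q(t)=P(t)\sigma(t).
\]
Then $\bar Z(t)=p(t)\sigma(t)$. Hence $\Delta$ solves (\ref{delta}) exactly when
$\bar Z(t)+\Delta$ is a root at $(\theta_v(t,\bar X(t)),u)$. We call $\Delta$
simple if that root is simple. Following \cite{HJX,note}, define
\[
\mathcal H(t,z,u)=p(t)b+\tr[q(t)^{\intercal}\sigma]+g
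+\tfrac12\tr\big[(\sigma-\sigma(t))^{\intercal}P(t)(\sigma-\sigma(t))\big],
\]
with $b,\sigma,g$ evaluated at $(t,\bar X(t),\bar Y(t),z,u)$. Expanding the last
term and using (\ref{along}), we get, a.e. and a.s., for all $(z,u)$,
\begin{equation}
\mathcal H(t,z,u)-\mathcal H(t,\bar Z(t),\bar u(t))=h_v(t,\bar X(t),z,u).
\label{Hh}
\end{equation}

\begin{theorem}\label{th-mp}
Let $l=1$ and let Assumptions \ref{A1}, \ref{A2}, \ref{A3} and \ref{A4} hold.

(i) If $(\bar X,\bar Y,\bar Z,\bar u)$ is optimal, then a.e. and a.s.,
\begin{equation}
\mathcal H(t,\bar Z(t)+\Delta,u)\ge\mathcal H(t,\bar Z(t),\bar u(t)) \label{mp}
\end{equation}
for every $u\in U$ and every simple solution $\Delta$ of (\ref{delta}).

(ii) Suppose that for some $\kappa'$ we have
$\|F_z(\theta_v(t,x),z,u)^{-1}\|\le\kappa'$ whenever
$|F(\theta_v(t,x),z,u)|\le1/\kappa'$. Then the condition in (i) is also
sufficient for optimality.
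\end{theorem}

\begin{proof}
By Lemma \ref{le-bump}(ii), $v(T,\cdot)=\phi$, and $(t,\bar X(t))$ lies in any
given nonempty open set with positive $dt\otimes d\mathbb P$-measure.

(i) Fix $(t,x)$. There are $(t_j,x_j)\to(t,x)$, control values $u_j$, and
$\kappa$-simple roots $z^j$ at $(\theta_v(t_j,x_j),u_j)$ with
$h_v(t_j,x_j,z^j,u_j)=0$; take values of $(t,\bar X,\bar u,\bar Z)$ at which
Assumption \ref{A4} and (\ref{along}) hold. For large $j$, Lemma \ref{le-ift}
gives $2\kappa$-simple roots $\tilde z^j$ at $(\theta_v(t,x),u_j)$ with
$|\tilde z^j-z^j|\to0$. Then $h_v(t,x,\tilde z^j,u_j)\to0$. So $v$ satisfies
(\ref{reg}) with $2\kappa$.

Suppose that $h_v<0$ at a simple root at some positive time. Lemma
\ref{le-lower} gives a supersolution from $(0,x_0,y)$ with
$y<v(0,x_0)=\bar Y(0)$. By (\ref{target}), this contradicts optimality. Hence
$h_v\ge0$ at all simple roots at positive times, and (\ref{Hh}) gives
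(\ref{mp}).

(ii) If $h_v<0$ at a simple root, then by Lemma \ref{le-ift} the same happens on
an open set of $(t,x)$, contrary to (\ref{mp}). So $h_v\ge0$ at all simple roots.
We claim that
\[
h_v(t,x,z,u)\ge-C|F(\theta_v(t,x),z,u)|\quad\text{for all }(t,x,z,u).
\]
If $|F|$ is below a fixed small constant, Lemma \ref{le-ift} gives a simple root
within distance $C|F|$ of $z$, and $h_v$ is Lipschitz in $z$. Otherwise the claim
follows from $|h_v|\le C(1+|z|)\le C(1+|F|)$.

For any solution $(X,Y,Z,u)$, let $N=Y-v(t,X)$. By (\ref{ito}) and the claim,
\[
dN=-f\,dt+\zeta\,dB,\qquad f\ge-C(|N|+|\zeta|),\qquad N(T)=0,
\]
with $f$ and $\zeta$ square integrable. Compare with the zero solution of the
backward equation with generator $-C(|N|+|\zeta|)$; see \cite{EPQ}. This gives
$N(0)\ge0$, that is, $Y(0)\ge\bar Y(0)$.
\end{proof}

\section{Examples}

In this section $l=1$ and there is no control.

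\subsection{No continuous choice of root}

Let $d=n$ and $\sigma=(2+\sin z_{(1)})I$, where $z_{(1)}$ is the first coordinate
of $z$. Equation (\ref{alg}) reduces to the scalar equation
\[
f(s):=s-p_{(1)}(2+\sin s)=0
\]
for $s=z_{(1)}$, and $\det F_z=f'(s)$. The analytic function $f$ changes sign, so
it has a zero of odd multiplicity. If $f'(s)=f''(s)=0$, then $s\in\pi\mathbb Z$
and $p_{(1)}=\pm1$, so that $f(s)\ne0$. Thus a zero of odd multiplicity is
simple. By Lemma \ref{le-ift} and compactness in $p$, Assumption \ref{A2} holds.
Assumption \ref{A3}(b) holds as well. Theorem \ref{th-exist} therefore gives a
strong solution for every $T$ and all $b,g,\phi$ allowed by Assumption \ref{A1}.

Now let $n=1$. For $p=\pi$ the roots are $2\pi$ and $2\pi\pm s_0$, where
$s_0\in(\pi/2,\pi)$ solves $s_0=\pi\sin s_0$. All three are simple. A continuous
root $z(p)$ on $\R$ would be injective, because $p=z/(2+\sin z)$. It would be
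surjective, because $z(p)/p\ge1$ for $p\neq0$. Then $z/(2+\sin z)$ would be
injective, which is false. So there is no continuous choice of root.

If $\phi_x(x_1)=\pi$ and $\phi_{xx}(x_1)\ne0$ at one point $x_1$, Theorems
\ref{th-target} and \ref{th-many} show that the values $Y(0)$ of the solutions of
(\ref{model}) form an interval of positive length, for every $x_0$ and $T>0$.

\subsection{The maximum principle selects a root}

Let $n=d=1$, $\sigma=2+\sin z$, $b=0$, $g=z$ and $\phi(x)=\pi x$. Each
$\bar z\in\{2\pi,2\pi\pm s_0\}$ gives a solution with $\bar Z\equiv\bar z$ and
$v=\pi x+\bar z(T-t)$. For all three, $p=\pi$, $q=P=0$ and $\mathcal H=z$.
Although there is no control, (\ref{mp}) is a real restriction: it holds only for
the smallest root. Theorem \ref{th-mp}(ii), its mirror image and Theorem
\ref{th-target}(ii) give
\[
\cY(0,x_0)=\big[\pi x_0+(2\pi-s_0)T,\ \pi x_0+(2\pi+s_0)T\big].
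\]

\subsection{Simplicity cannot be dropped}\label{sub-barlow}

Barlow \cite{Barlow} constructed a continuous function $s$ on $\R$, with
$0<c_1\le s\le c_2$, for which $dX=s(X)dB$ has no strong solution. Fix an initial
point $x_0$ and a horizon $T$ for which this is the case.

Choose smooth $\chi^{\pm}:\R^2\to[0,1]$, with all derivatives bounded, that are
positive exactly on $\{\pm(z-s(x))>0\}$. Sums of bump functions with rapidly
decreasing coefficients will do. Choose a smooth $m:\R\to[c_1/2,2c_2]$ with all
derivatives bounded such that $m(z)\le z$ for $z\ge c_1$ and $m(z)\ge z$ for
$z\le c_2$. Let $n=d=1$, $b=g=0$, $\phi(x)=x$ and
\[
\sigma(x,z)=m(z)-\tfrac{c_1}{4}\big(\chi^+(x,z)-\chi^-(x,z)\big).
\]
Assumptions \ref{A1} and \ref{A3} hold, and $z-\sigma(x,z)$ has the sign of
$z-s(x)$.

For any solution, $Y-X$ is a martingale with terminal value zero. Hence
$Z=\sigma(X,Z)$, so $Z=s(X)$, and $X$ is a strong solution of Barlow's equation.
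Therefore the FBSDE has no solution. Here (\ref{alg}) has a root for every $p$,
and exactly one for $p=\phi_x$.

\section{Appendix}

We prove Lemma \ref{le-pde}. Fix $\beta\in(0,1)$. Let $H^\beta$ be the space of
bounded functions on $[0,T]\times\R^n$ that are $\beta$-H\"older for the
parabolic distance. Let $H_0^{2+\beta}$ be the space of $W$ with
$W,W_t,W_x,W_{xx}\in H^\beta$ and $W(T,\cdot)=0$. We use three classical facts.

\begin{itemize}
\item[(A)] A linear operator $W_t+\frac12\tr(aW_{xx})+W_xc_1+c_0W$ with
$a\ge\lambda I$ and coefficients in $H^\beta$ is an isomorphism from
$H_0^{2+\beta}$ onto $H^\beta$. Its inverse is bounded in terms of
$n,T,\beta,\lambda$ and the norms of the coefficients \cite[Chapter IV]{LSU}. By
contraction on short time intervals, the same holds for systems coupled only in
the lower-order terms.

\item[(B)] Let $W\in H_0^{2+\beta}$ be a scalar solution of
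$W_t+\frac12\tr(aW_{xx})+f=0$ with $\lambda I\le a\le L^2I$, $|W|\le C_0$ and
$|f|\le C_0(1+|W_x|)$. Then $W$ is bounded in some $H^\alpha$, with $\alpha$ and
the bound depending only on $n,T,\lambda,L,C_0$ \cite{KrS}.

\item[(C)] Suppose in addition that $|W_x|\le C_0$ and that $a=a(t,x,W,W_x)$ for
a smooth function whose first derivatives are bounded by $C_1$ when its last two
arguments are bounded by $C_0$. Then $W_x$ is bounded in some $H^{\alpha'}$, with
$\alpha'$ and the bound depending also on $C_1$ \cite[Chapter VI, \S1]{LSU}.
\end{itemize}
The estimates behind (B) and (C) are local. They hold up to $t=T$ because
$W(T,\cdot)=0$, and they become global when applied on all unit cylinders.

For $s\in[0,1]$ and $V=\phi+W$, put $a^s=s\bar a+(1-s)\lambda I$ and
\[
\mathcal P_s(W)=V_t+\tfrac12\tr\big(a^s(\theta_V)V_{xx}\big)+s\bar f(\theta_V).
\]
The functions $\bar a,\bar f$ and their derivatives are bounded wherever
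$y-\phi(x)$ and $p$ are bounded. Hence $(s,W)\mapsto\mathcal P_s(W)$ is a $C^1$
map from $[0,1]\times H_0^{2+\beta}$ to $H^\beta$. By (A), its derivative in $W$
is an isomorphism.

\subsection{Global solvability for scalar $Y$}

The set of $s$ for which $\mathcal P_s$ has a zero contains $0$, and it is open
by the implicit function theorem. It is closed, by the Arzel\`a--Ascoli theorem on
compact sets, once all zeros are bounded in $H_0^{2+\beta}$ uniformly in $s$. So
let $\mathcal P_s(W)=0$. The constants $C,\alpha,r_0,K$ below do not depend on
$s$ or $W$.

(1) Roots satisfy $|z|\le L|p|$, so
\[
|\bar f(\theta)|\le C(1+|y-\phi(x)|+|p|).
\]
Thus $W$ solves $W_t+\frac12\tr(a^sW_{xx})+f=0$ with $|f|\le C(1+|W|+|W_x|)$. The
maximum principle gives $|W|\le C$. By (B), for some $\alpha\in(0,1)$,
\begin{equation}
|V(t,x)-V(t,x')|\le C|x-x'|^\alpha\quad\text{if }|x-x'|\le1. \label{holder}
\end{equation}

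(2) We bound $V_x$ by the method of Ishii and Lions \cite{IL}. Let
$\chi(r)=r-r^{1+\alpha}$. Let $r_0\le1$, to be fixed below, be so small that
$\chi(r)\ge r/2$ and $0<\chi'\le1$ on $[0,r_0]$. Take
$K\ge1+2\sup|\phi_x|$ with $K\chi(r_0)\ge Cr_0^\alpha$, where $C$ is the constant
in (\ref{holder}). We claim that
\begin{equation}
V(t,x)-V(t,x')\le K\chi(|x-x'|)\quad\text{if }|x-x'|\le r_0. \label{lip}
\end{equation}

Suppose not. For small $\varepsilon>0$, the function
\[
V(t,x)-V(t,x')-K\chi(|x-x'|)-\varepsilon(1+|x|^2)^{1/2}
\]
has a positive maximum on $\{|x-x'|\le r_0\}$. By the choice of $K$, it is
attained at a point with $t<T$ and $0<r:=|x-x'|<r_0$. Put $e=(x-x')/r$,
$p=K\chi'(r)e^{\intercal}$, $A=V_{xx}(t,x)$ and $A'=V_{xx}(t,x')$. Then
\[
V_t(t,x)\le V_t(t,x'),\qquad V_x(t,x)=p+O(\varepsilon),\qquad V_x(t,x')=p.
\]
Here and below, $O(\varepsilon)$ may depend on $V$ and $K$. For all
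$\xi,\xi'\in\R^n$,
\begin{equation}
\langle A\xi,\xi\rangle-\langle A'\xi',\xi'\rangle\le
K\chi''(r)\langle e,\xi-\xi'\rangle^2+\frac Kr|(\xi-\xi')^{\perp}|^2
+O(\varepsilon)|\xi|^2, \label{second}
\end{equation}
where $\perp$ denotes the component orthogonal to $e$. Let
$a=a^s(t,x,V(t,x),p)$ and $a'=a^s(t,x',V(t,x'),p)$. Subtracting the equations at
the two points gives
\begin{equation}
0\le\tr(aA)-\tr(a'A')+CK+O(\varepsilon), \label{diff}
\end{equation}
with $C$ independent of $K$ and $r_0$.

Let $S$ and $S'$ be the positive square roots of
$a-\frac\lambda2ee^{\intercal}$ and $a'-\frac\lambda2ee^{\intercal}$. If $n\ge2$,
Lemma \ref{le-branch} and (\ref{holder}) give $|S-S'|\le Cr^\alpha$. If $n=1$,
the term with $\perp$ in (\ref{second}) vanishes and no such bound is needed. Use
(\ref{second}) for $(\xi,\xi')=\sqrt{\lambda/2}\,(e,-e)$ and for the pairs of
corresponding columns of $S$ and $S'$, and add. Since
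$\chi''(r)\le-\alpha r^{\alpha-1}$, inequality (\ref{diff}) becomes
\[
0\le K\big(-2\lambda\alpha r^{\alpha-1}+Cr^{2\alpha-1}+C\big)+O(\varepsilon).
\]
Fix $r_0$ so that the expression in parentheses is at most $-1$ on $(0,r_0]$.
Letting $\varepsilon\to0$ gives a contradiction. This proves (\ref{lip}), and
hence $|V_x|\le K$.

(3) By (B) and (C), the functions $a^s(\theta_V)$ and $\bar f(\theta_V)$ are
bounded in some parabolic H\"older space. Two applications of (A) then bound $W$
in $H_0^{2+\beta}$. Therefore $\mathcal P_1$ has a zero, which proves Lemma
\ref{le-pde}(i).

\subsection{Local solvability for vector-valued $Y$}

Let $f_0(x)=\mathcal P_1(0)(T,x)$ and $W^0=(T-t)f_0(x)$. The function
$R=\mathcal P_1(W^0)$ is smooth with bounded derivatives, and $R(T,\cdot)=0$.
Hence $R^{t_0}(t,x)=R(t\vee t_0,x)$ tends to $0$ in $H^\beta$ as $t_0\uparrow T$.
For $t_0$ close to $T$, the inverse function theorem at $W^0$ gives $W$ with
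$\mathcal P_1(W)=R-R^{t_0}$. The right-hand side vanishes for $t\ge t_0$, which
proves Lemma \ref{le-pde}(ii).

\end{document}
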